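\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\eps}{\epsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Near}{\textsc{Near}}
\newcommand{\Far}{\textsc{Far}}

\title{The price of beating factor 3 in quantum hypothesis selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given copies of an unknown $d$-dimensional state and a list of $m$ hypothesis
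states, B\u{a}descu and O'Donnell showed how to select a hypothesis whose trace
distance is at most $3$ times the optimum, plus~$\eps$, using
$\mathrm{poly}(\log m,\log d,1/\eps)$ copies. We study the cost of replacing $3$
by $3-\gamma$. For $\eps\le c\gamma^2$ we show that it is
$(1+\gamma^5d^2)/\eps^2$, up to factors polylogarithmic in $m$ and~$d$. For
$\eps\ge C\gamma^2$ there is no dependence on~$d$. (Here $c,C$ are universal
constants.) In particular, for two hypotheses and $B/\eps^2$ copies, with $B$ any
sufficiently large constant, the best possible factor is
$3-\Theta(\sqrt{\eps}+d^{-2/5})$. We also determine the corresponding classical
sample complexity up to logarithmic factors, for $\eps\le c\gamma^2/\log d$.
\end{abstract}

\section{Introduction}

Suppose a statistician has samples from a distribution $p$ on
$[d]=\{1,\dots,d\}$ and must choose among models $q_1,\dots,q_m$, none of which
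need be correct. If the best model is at total variation distance $\eta$
from~$p$, then $O((\log m)/\eps^2)$ samples are enough to choose one at distance
$3\eta+\eps$~\cite{Yat85,DL01}. With $O(d/\eps^2)$ samples one can learn $p$
outright and achieve $\eta+\eps$. Bousquet, Kane, and Moran~\cite{BKM19} proved
that no constant factor below~$3$ is achievable with a sample size independent
of~$d$. (An algorithm that may output a distribution outside the list can achieve
factor~$2$~\cite{BKM19,KST26,AAC26}. In this paper the output must always be on
the list.)

The quantum problem has states in place of distributions and trace distance in
place of total variation distance. B\u{a}descu and O'Donnell~\cite{BO24} achieved
factor $3.01$ with $\widetilde O((\log^3m)/\eps^2)$ copies, and factor $3$ by a
reduction to Shadow Tomography. Now that dimension-free Shadow Tomography is
available~\cite{JHL26,GPSTW26}, their reduction uses $O((\log^2m)/\eps^2)$
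copies. At the other extreme, factor $1$ can be had by estimating the distance to
each hypothesis. Chen, Gao, and Wang~\cite[Theorem~1.1]{CGW26} showed that one
such distance can be estimated to within $\pm\eps$ using
\begin{equation}\label{eq:cgw}
  O\left(\frac{d^2}{\eps^2\log^2d\cdot\max\{1,\eps^2\log^2d\}}\right)
\end{equation}
copies. This matches a lower bound of Wang (see~\cite[Section~1]{CGW26}); see
also~\cite{FOW26,BST26} on the related problem of spectrum estimation.

These results leave open how far the factor in~\cite{BO24} can be improved. Lower
bounds for distance estimation do not answer the question, since selecting a
hypothesis does not require knowing its distance. The lower bound
of~\cite{BKM19} does apply, but it is a birthday argument and stops at order
$\sqrt d$ samples. Nor does it exclude a factor slightly below~$3$, by an amount
depending on $d$ or~$\eps$, at no extra cost. As far as we know, the tradeoff
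between the factor and the sample size has not been determined even classically.

\subsection{Our work}

\subsubsection{Hypothesis Selection below factor 3}

We consider the following problem, with arbitrary collective measurements
allowed and no limit on computation.

\paragraph{Quantum $(3-\gamma)$-Selection problem:}
\emph{The input consists of parameters $0<\gamma\le2$ and $0<\eps,\delta<\frac12$,
descriptions of states $\sigma_1,\dots,\sigma_m\in\CC^{d\times d}$ (where
$m,d\ge2$), and $n$ copies of an unknown state~$\rho$. With probability at least
$1-\delta$, the algorithm must output an index $j$ with
\[
  \dtr(\rho,\sigma_j)\le(3-\gamma)\eta+\eps,
  \qquad\text{where }\eta=\min_i\dtr(\rho,\sigma_i).
\]}

Our first result is a lower bound.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, whenever $\eps\le c\gamma^2$,
quantum $(3-\gamma)$-Selection with $\delta=\frac13$ requires
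\[
  n=\Omega\left(\frac1{\eps^2}
    +\frac{\gamma^5d^2}{\eps^2\log^4(2+\gamma^5d^2)}\right)
\]
copies. This holds even for $m=2$ commuting hypotheses.
\end{theorem}

Our second result shows that the exponent $5$ is correct, and that a restriction
of the form $\eps=O(\gamma^2)$ is necessary.

\begin{theorem}\label{thm:upper}
Quantum $(3-\gamma)$-Selection can be solved with
\[
  n=\frac{1+\gamma^5d^2}{\eps^2}\cdot O(L)
  \qquad\bigl(L=\log m\cdot\log(m/\delta)\bigr)
\]
copies. If $\eps\ge C\gamma^2$, for a universal constant $C$, then
$n=O(L/\eps^2)$ copies suffice.
\end{theorem}

Together the theorems describe the best factor available for a given number of
copies, at every accuracy~$\eps$. Below, $\lesssim$ hides a universal constant.

\begin{corollary}\label{cor:factor}
Let $B$ be at least a sufficiently large universal constant. Let $\gamma^*$ be the
supremum of those $\gamma$ for which $B/\eps^2$ copies suffice when $m=2$ and
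$\delta=\frac13$. Then
\[
  \min\left\{1,\ \sqrt\eps+\Bigl(\frac{B}{d^2}\Bigr)^{1/5}\right\}
  \ \lesssim\ \gamma^*\ \lesssim\
  \sqrt\eps+\Bigl(\frac{B\log^4B}{d^2}\Bigr)^{1/5}.
\]
For constant $B$, the optimal factor is therefore
$3-\Theta(\sqrt\eps+d^{-2/5})$.
\end{corollary}
\begin{proof}
The two parts of Theorem~\ref{thm:upper} give the left inequality. If $\gamma$ is
achievable, then either $\gamma<\sqrt{\eps/c}$, or Theorem~\ref{thm:lower}
applies and gives $\gamma^5d^2\lesssim B\log^4B$.
\end{proof}

When the parameters are fixed, Theorem~\ref{thm:lower} is tight including the
logarithms, since~\eqref{eq:cgw} supplies a matching algorithm. Thus at small
constant accuracy, factor $2.99$ costs the same order of copies as factor~$1$.

\begin{corollary}
Fix $0<\gamma\le2$ and $0<\eps\le c\gamma^2$. For $m=2$ and $\delta=\frac13$, the
copy complexity of quantum $(3-\gamma)$-Selection is $\Theta(d^2/\log^4d)$.
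\end{corollary}

\subsubsection{Clipped third moments}

Here is an informal account of the exponent~$5$. Take two hypotheses at distance
$D$ whose difference has eigenvalues of order $\pm D/d$. The additive error covers
everything unless $D\gtrsim\eps/\gamma$. A difficult state $\rho$ looks halfway
between the hypotheses to the Helstrom measurement, yet is $3-\gamma$ times
farther from one than from the other. Such a state is essentially the nearer
hypothesis plus some spikes pointing toward the farther one. The spikes occupy an
$O(\gamma)$ fraction of the dimensions, so their height is at least of order
$w=D/(\gamma d)$.

The sign of the third moment of the spikes reveals which hypothesis is nearer. An
adversary can cancel this moment with spikes pointing the other way, but can only
afford to give those an $O(\gamma)$ fraction of the total weight. Their height
must then be of order $w/\sqrt\gamma$. Spikes become detectable with $n$ copies at
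height about $1/\sqrt n$. The critical number of copies is therefore
$\gamma/w^2=\gamma^3d^2/D^2$, which is $\gamma^5d^2/\eps^2$ at $D=\eps/\gamma$.

Accordingly, our algorithm estimates a trace function that is cubic on small
eigenvalues and linear on large ones. Section~\ref{sec:estimator} constructs an
unbiased estimator for such a function with variance $O(1/n)$, in any dimension,
provided the transition occurs at height at least $1/\sqrt n$.

Several of our ingredients come from earlier work. The two hypotheses in the lower
bound, and the idea of hiding their difference with sparse perturbations, are
from~\cite{BKM19}. Moment matching is a standard method classically (e.g.,
\cite{WY16}) and underlies the near-quadratic quantum lower bound
of~\cite{FOW26}; weighted sums of Haar-random projectors with matching moments
appear in~\cite{Zen26}. Our estimator is modeled on density matrix
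exponentiation~\cite{LMR14}, and other estimators for trace polynomials are
developed in~\cite{BST26,CGW26}. To pass from two hypotheses to $m$ we use the
minimum loss-weight rule of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08}. What
we add is that the third moment governs the approximation factor. This requires a
structure theorem for difficult states, valid for arbitrary noncommuting
hypotheses, and a moment-matching construction that changes distances by only a
factor $1\pm O(\gamma)$.

\subsubsection{The classical problem}

Small changes to the proofs, given in Appendix~\ref{app:classical}, handle
probability distributions. The result is a counterpart for selection of the
tradeoff for tolerant testing in~\cite{CJKL22}.

\begin{theorem}\label{thm:classical}
Let $N=1/\eps^2+\gamma^5d/\eps^2+\gamma^{5/2}d/\eps$. Classical
$(3-\gamma)$-Selection on $[d]$, with $\delta=\frac13$, can be solved with
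$O(N\log d\log m)$ samples. If $\eps\le c\gamma^2/\log d$, it requires
$\Omega(N/\log^4d)$ samples, even for $m=2$.
\end{theorem}

\section{Preliminaries}

\subsection{States and distances}

Logarithms are to base $2$. We write $\|X\|_1$, $\|X\|_2$, and $\|X\|$ for the
trace, Hilbert--Schmidt, and operator norms. A Hermitian $X$ has positive and
negative parts $X_\pm\ge0$, with $X=X_+-X_-$, and $\tr X_+$ is the maximum of
$\tr(QX)$ over projectors~$Q$. In particular, for states $\rho,\sigma$,
\begin{equation}\label{eq:helstrom}
  \dtr(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1
  =\tr(\rho-\sigma)_+=\max_Q\tr\bigl(Q(\rho-\sigma)\bigr).
\end{equation}

\subsection{Estimation}

A \emph{quantum event} is an operator $0\le A\le I$. Measuring $A$ on
$O(1/\eps^2)$ copies estimates $\tr(\rho A)$ to within $\pm\eps$ with probability
$0.99$. Full tomography to trace distance $\eps$, with failure probability
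$\delta$, takes $O(d^2\log(1/\delta)/\eps^2)$ copies~\cite{OW16}. We also use the
following theorem.

\begin{theorem}[\cite{GPSTW26}]\label{thm:shadow}
Given $M\ge2$ quantum events in any dimension,
$O(\log M\cdot\log(M/\delta)/\eps^2)$ copies of a state suffice to estimate all
$M$ probabilities to within $\pm\eps$, except with probability~$\delta$.
\end{theorem}

\subsection{Random projectors}

Let $\bs P$ project onto a Haar-random unit vector of $\CC^k$. Then
$\E\bs P^{\otimes j}$ is the maximally mixed state on the symmetric subspace.
Hence, for every unit vector $v$,
\begin{equation}\label{eq:haar}
  \|\E\bs P^{\otimes j}\|_2^2=\E\langle v|\bs P|v\rangle^j
  =\binom{k+j-1}{j}^{-1}\le\frac{j!}{k^j}.
\end{equation}

\begin{lemma}\label{lem:norm}
If $\bs S$ is a sum of $r\le k$ independent copies of $\bs P$, then
$\|\bs S\|\le28$ except with probability~$e^{-k}$.
\end{lemma}
\begin{proof}
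By~\eqref{eq:haar}, $\E\exp(\frac k2\langle v|\bs P|v\rangle)\le2$. So
$\langle v|\bs S|v\rangle\ge14$ has probability at most $2^ke^{-7k}$. The unit
sphere has a $\frac14$-net of size at most $9^{2k}$, and $\|\bs S\|$ is at most
twice the maximum of $\langle v|\bs S|v\rangle$ over the net. Finally,
$162^ke^{-7k}\le e^{-k}$.
\end{proof}

\section{Estimating clipped third moments}\label{sec:estimator}

For $t>0$ and an integer $n$, define
\[
  \phi_t(y)=\min\{t^2y^3,\,y\}\quad(y\ge0),\qquad
  g_{t,n}(y)=y-\frac1t\Imag\Bigl(1+\frac{ity}{n}\Bigr)^n\quad(y\in\mathbb R).
\]
The function $\phi_t$ is increasing and $3$-Lipschitz. The function $g_{t,n}$ is
an odd polynomial, which should be thought of as $y-\sin(ty)/t$.

\begin{lemma}\label{lem:g}
If $n\ge\max\{3,t^2\}$, then
$\frac1{50}\phi_t(y)\le g_{t,n}(y)\le2\phi_t(y)$ for $0\le y\le1$.
\end{lemma}
\begin{proof}
Put $x=ty$, so that $t\phi_t(y)=\min\{x^3,x\}$ and
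\[
  tg_{t,n}(y)=\binom n3\frac{x^3}{n^3}-\binom n5\frac{x^5}{n^5}+\cdots.
\]
If $x\le3$, each term of this alternating sum is at most $x^2/20\le0.45$ times the
preceding one in absolute value. The first term lies in $[x^3/27,x^3/6]$, so the
sum lies in $[x^3/50,x^3/6]$. This suffices, because $x^3/6\le2x$. If $x>3$, then
$|1+ix/n|^n\le e^{x^2/(2n)}\le\sqrt e$, so $tg_{t,n}(y)\in[0.45x,1.55x]$.
\end{proof}

The next lemma is a standard bounded-differences form of the quantum
Efron--Stein inequality (cf.~\cite{DFMO25}).

\begin{lemma}\label{lem:ES}
Let $O$ be an observable on $n$ registers. Suppose that for each $j$ there is an
operator $O_j$, acting as the identity on register $j$, with $\|O-O_j\|\le\beta$.
Then the variance of $O$ in any state $\rho^{\otimes n}$ is at most $4n\beta^2$.
\end{lemma}
\begin{proof}
Let $\mathcal E_j(X)=\tr_j(\rho^{(j)}X)\otimes I^{(j)}$, where superscripts
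indicate registers. These maps are commuting idempotent contractions in operator
norm. Put $X_j=\mathcal E_{j+1}\cdots\mathcal E_n(O-\mathcal E_jO)$. Then
$\sum_jX_j=O-\tr(\rho^{\otimes n}O)I$, and $\|X_j\|\le2\beta$ because
$\mathcal E_jO_j=O_j$. For $j<j'$, the operator $X_j$ acts as the identity on
register~$j'$, while $\mathcal E_{j'}X_{j'}=0$. So $X_jX_{j'}$ and $X_{j'}X_j$
have expectation zero, and the variance is
$\sum_j\tr(\rho^{\otimes n}X_j^2)$.
\end{proof}

\begin{theorem}\label{thm:estimator}
Let $\sigma$ be a state, let $(Q_b)$ be pairwise orthogonal projectors, and let
$0<t_b\le\sqrt n$. There is an observable on $n$ registers which, for every state
$\rho$, has mean
\[
  \sum_b\tr g_{t_b,n}\bigl(Q_b(\rho-\sigma)Q_b\bigr)
\]
and variance at most $324/n$ in $\rho^{\otimes n}$.
\end{theorem}
\begin{proof}
Introduce an auxiliary $d$-dimensional register, numbered $0$, and let $F_j$ swap
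registers $0$ and~$j$. Define
\[
  H_{b,j}=Q_b^{(0)}\bigl(F_j-\sigma^{(0)}\bigr)Q_b^{(0)},\qquad
  W=\sum_b\frac1{t_b}\tr_0\prod_{j=1}^n\Bigl(I+\frac{it_b}{n}H_{b,j}\Bigr),
\]
with the product ordered from left to right. Writing $Q=\sum_bQ_b$, our observable
is
\[
  O=\frac1n\sum_{j=1}^nQ^{(j)}-\tr(Q\sigma)I-\frac{W-W^\dagger}{2i}.
\]
Register $j$ occurs in only one factor of each product, and
$\tr_j(\rho^{(j)}H_{b,j})=Y_b$, where $Y_b=Q_b(\rho-\sigma)Q_b$. So $W$ has
expectation $\sum_bt_b^{-1}\tr(I+it_bY_b/n)^n$, and $O$ has the stated mean.

For the variance, fix $j$. Let $U_b$ and $V_b$ be the products of the factors
before and after the $j$th. Up to an operator acting as the identity on register
$j$, the operator $W$ equals
\begin{equation}\label{eq:dependence}
  \frac in\sum_b\tr_0\bigl(U_bQ_b^{(0)}F_jQ_b^{(0)}V_b\bigr)
  =\frac in\sum_bQ_b^{(j)}\,\widetilde V_b\widetilde U_b\,Q_b^{(j)}.
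\end{equation}
Here a tilde means that register $0$ is replaced by register~$j$. To
verify~\eqref{eq:dependence}, expand $U_b$ and $V_b$ into simple tensors, use
$\tr_0(X^{(0)}F_jZ^{(0)})=(ZX)^{(j)}$, and note that $U_b$ and $V_b$ share no
register other than~$0$.

Each $H_{b,j'}$ is Hermitian of norm at most $2$, so
$\|V_b\|\|U_b\|\le(1+4t_b^2/n^2)^{n/2}\le e^2$. The right side
of~\eqref{eq:dependence} is block diagonal, so its norm is at most $e^2/n$. Thus
Lemma~\ref{lem:ES} applies to $O$ with $\beta=(1+e^2)/n\le9/n$.
\end{proof}

\section{The selection algorithm}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}, with $C=10^{12}$. We make no attempt
to optimize constants.

\subsection{Preliminary reductions}\label{sec:reductions}

\paragraph{Reduction to small $\gamma$.}
If $\gamma>10^{-6}$, perform tomography to accuracy $\eps/2$ and output the
hypothesis nearest to the estimate. This achieves $\eta+\eps$ within the first
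bound of the theorem, and the condition $\eps\ge C\gamma^2$ cannot hold. From now
on $\gamma\le10^{-6}$.

\paragraph{Reduction to a pairwise test.}
For an ordered pair of hypotheses $(\sigma,\tau)$, put $D=\dtr(\sigma,\tau)$.
Suppose we have a test on $n_0$ copies which, with probability at least $0.9$,
\begin{align}
  \text{fires if}&\quad \dtr(\rho,\sigma)>(3-\gamma)\dtr(\rho,\tau)+\eps,
    \label{eq:fire}\\
  \text{does not fire if}&\quad D>(2-\gamma)\dtr(\rho,\sigma)+\eps.
    \label{eq:nofire}
\end{align}
The $m(m-1)$ tests are quantum events on $\rho^{\otimes n_0}$. By
Theorem~\ref{thm:shadow}, $O(Ln_0)$ copies of $\rho$ estimate all their firing
probabilities to within $\pm\frac14$, except with probability~$\delta$. Say that
$\tau$ \emph{beats} $\sigma$ if the estimate for $(\sigma,\tau)$ is at
least~$\frac12$. Following~\cite{MS08}, let $\ell(\sigma)$ be the largest distance
from $\sigma$ to a hypothesis that beats it, or $0$ if there is none. Output a
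hypothesis minimizing~$\ell$.

Let $\sigma^*$ be a hypothesis at distance $\eta$ from $\rho$.
By~\eqref{eq:nofire}, $\ell(\sigma^*)\le(2-\gamma)\eta+\eps$. If
$\dtr(\rho,\sigma)>(3-\gamma)\eta+\eps$, then $\sigma^*$ beats $\sigma$
by~\eqref{eq:fire}, and hence
$\ell(\sigma)\ge\dtr(\sigma,\sigma^*)>(2-\gamma)\eta+\eps$. So no such $\sigma$ is
output. It remains to construct the test with $n_0=O((1+\gamma^5d^2)/\eps^2)$, and
with $n_0=O(1/\eps^2)$ when $\eps\ge C\gamma^2$.

\paragraph{Reduction to well-separated pairs.}
For the rest of the section, write
\[
  \Delta=\tau-\sigma,\qquad Y=\rho-\sigma,\qquad R=\tau-\rho,
  \qquad\text{so that }Y=\Delta-R.
\]
Let $\Pi$ project onto the range of $\Delta_+$, and let $\mu=\tr(\Pi Y)$.
By~\eqref{eq:helstrom},
\begin{equation}\label{eq:mu}
  D-\dtr(\rho,\tau)\le\mu\le\dtr(\rho,\sigma).
\end{equation}
Suppose $D\le\eps/\gamma$, so that $(D-\eps)/(2-\gamma)\le D/2-\eps/4$. In
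case~\eqref{eq:fire}, the triangle inequality gives
$\dtr(\rho,\tau)<(D-\eps)/(2-\gamma)$, so $\mu>D/2+\eps/4$. In
case~\eqref{eq:nofire} we have $\mu<D/2-\eps/4$. Estimating $\mu$ with
$O(1/\eps^2)$ copies therefore gives the test.

The case $D>\eps/\gamma$ is handled by the following lemma.

\begin{lemma}\label{lem:main}
Let $\gamma\le10^{-6}$ and $D>0$. Using $O(1/(\gamma D)^2+\gamma^3d^2/D^2)$
copies of $\rho$, one can distinguish the following cases with probability at
least $0.9$:
\[
  \Near:\ \dtr(\rho,\sigma)\le(\tfrac12+\gamma)D,\qquad\qquad
  \Far:\ \dtr(\rho,\sigma)\ge(3-\gamma)\dtr(\rho,\tau).
\]
If $D>44800\gamma$, then $O(1/(\gamma D)^2)$ copies suffice.
\end{lemma}

Indeed, \eqref{eq:fire} implies \Far, and \eqref{eq:nofire} implies \Near{}
because $1/(2-\gamma)\le\frac12+\gamma$. Substituting $D>\eps/\gamma$ gives the
required $n_0$. If $\eps\ge C\gamma^2$, then also $D>C\gamma$.

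\subsection{The main test (proof of Lemma~\ref{lem:main})}

We first divide the range of $\Pi$ into blocks on which $\Delta$ is nearly flat
and $\sigma$ is not too large. For $b=0,1,2,\dots$, let $\lambda_b=2^bD/(20d)$,
and let $\Pi_b$ be the spectral projector of $\Delta$ for the interval
$[\lambda_b,2\lambda_b)$. Within the range of $\Pi_b$, let $Q_b$ be the spectral
projector of $\Pi_b\sigma\Pi_b$ for $[0,40\lambda_b/D]$. Only finitely many $Q_b$
are nonzero. Put $\Lambda=\Pi-\sum_bQ_b$. Then
\begin{equation}\label{eq:blocks}
  \sum_b\lambda_bQ_b\le\Delta_+,\qquad
  Q_b\Delta Q_b\le2\lambda_bQ_b,\qquad
  Q_b\sigma Q_b\le\frac{40\lambda_b}{D}Q_b,\qquad
  \tr(\Lambda\Delta)\le\frac D{10}.
\end{equation}
The first three statements are immediate. For the last, the eigenvalues below
$\lambda_0$ contribute at most $d\lambda_0=D/20$, and the rest contribute at most
$\sum_b2\lambda_b\rank(\Pi_b-Q_b)\le\frac D{20}\sum_b\tr(\Pi_b\sigma)\le D/20$.

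Set
\[
  M=\frac1{2240\gamma},\qquad \theta=\frac{120\sqrt\gamma}{M},\qquad
  t_b=\frac{\theta}{\lambda_b},\qquad Y_b=Q_bYQ_b,\qquad
  G=\sum_b\tr g_{t_b,n}(Y_b).
\]
Here $n$ is an integer at least $t_0^2=O(\gamma^3d^2/D^2)$ and at least a large
constant times $1/(\gamma D)^2$. Note that $8\theta^2\le\gamma$, since
$\gamma\le10^{-6}$.

\begin{framed}
\noindent Each step uses fresh copies and estimates its quantity to within
$\pm\gamma D/2$.
\begin{enumerate}
\item Estimate $\mu$. If the estimate exceeds $(\frac12+2\gamma)D$, output \Far.
  If it is below $(\frac12-2\gamma)D$, output \Near.
\item Estimate $\tr(\Lambda Y)$. If the estimate is below $-5\gamma D$, output
  \Far. Otherwise, if $D>44800\gamma$, output \Near.
\item Estimate $G$ using Theorem~\ref{thm:estimator}. Output \Far{} if the
  estimate is below $-9\gamma D$, and \Near{} otherwise.
\end{enumerate}
\end{framed}

Steps 1 and 2 use $O(1/(\gamma D)^2)$ copies, and Step 3 uses $n$ copies. Each
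estimate is accurate with probability $0.99$ (in Step~3, by Chebyshev's
inequality). We assume that all of them are accurate.

Write $\nu=\dtr(\rho,\tau)$. In case \Far, the triangle inequality gives
$\nu\le D/(2-\gamma)\le(\frac12+\gamma)D$. So by~\eqref{eq:mu}, Step~1 never gives
a wrong answer. If it gives no answer, then
\begin{equation}\label{eq:half}
  |\mu-D/2|\le3\gamma D.
\end{equation}

\begin{claim}\label{cl:sign}
Assume~\eqref{eq:half}, and let $Q\le\Pi$ be a projector. In case \Near,
$\tr(QY)\ge-4\gamma D$. In case \Far, $\tr(QR)\ge-4\gamma D$.
\end{claim}
\begin{proof}
In case \Near,
$\tr(QY)=\mu-\tr((\Pi-Q)Y)\ge(\frac12-3\gamma)D-(\frac12+\gamma)D$. Case \Far{} is
the same, using $\tr(\Pi R)=D-\mu$ and $\nu\le(\frac12+\gamma)D$.
\end{proof}

In particular, Step 2 never outputs \Far{} in case \Near. If Step 2 is reached and
does not output \Far, then $\tr(\Lambda Y)\ge-6\gamma D$, and
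so by~\eqref{eq:blocks},
\begin{equation}\label{eq:low}
  \tr(\Lambda R)\le(0.1+6\gamma)D.
\end{equation}
The next claim is the structure theorem. It says that a \Far{} state which has
survived to this point has a large deficit concentrated in few dimensions.

\begin{claim}\label{cl:spikes}
Assume case \Far, \eqref{eq:half}, and \eqref{eq:low}. There are projectors
$P_b\le Q_b$ with
\[
  \sum_b\lambda_b\rank P_b\le280\gamma D
  \qquad\text{and}\qquad \sum_b\tr(P_bY)\le-D/4.
\]
\end{claim}
\begin{proof}
Let $T$ project onto the range of $Y_-$, so that
$\tr(T(R-\Delta))=\dtr(\rho,\sigma)\ge(3-\gamma)\nu$. Since
$\nu\ge\tr(\Pi R)\ge(\frac12-3\gamma)D$, we get
\[
  \bigl(\nu-\tr(TR)\bigr)+\bigl(D+\tr(T\Delta)\bigr)
  \le D-(2-\gamma)\nu\le7\gamma D.
\]
The first bracket is at least $\tr((I-T)R_+)$, as $\tr R_+=\nu$. The second is at
least $\tr(T\Delta_+)$, as $\tr\Delta_-=D$. Therefore
\begin{equation}\label{eq:T}
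  \tr\bigl((I-T)R_+\bigr)\le7\gamma D,\qquad\tr(T\Delta_+)\le7\gamma D.
\end{equation}

The projector $T$ need not respect the blocks, so we cut it up one vector at a
time. Choose an orthonormal basis of the range of $T$ consisting of eigenvectors
of $TR_+T$. For each basis vector $v$, put $m_v=\langle v|\Delta_+|v\rangle$. Let
$P_b$ project onto the span of the vectors $Q_bv$ for which $\lambda_b\le20m_v$.
Since the $\lambda_b$ form a geometric sequence,
\[
  \sum_b\lambda_b\rank P_b\le\sum_v\ \sum_{b:\lambda_b\le20m_v}\lambda_b
  \le40\sum_vm_v\le280\gamma D.
\]

Now consider the projector $U=\sum_b(Q_b-P_b)$. We have $(Q_b-P_b)v=0$ whenever
$\lambda_b\le20m_v$. Also $\sum_b\lambda_b\langle v|Q_b|v\rangle\le m_v$
by~\eqref{eq:blocks}. Hence $\langle v|U|v\rangle\le\frac1{20}$ for every basis
vector (if $m_v=0$, then $Uv=0$). It follows that $\tr(UTR_+T)\le\nu/20$. Together
with~\eqref{eq:T}, this gives
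\[
  \tr(UR)\le\|U\sqrt{R_+}\|_2^2
  \le2\|UT\sqrt{R_+}\|_2^2+2\|(I-T)\sqrt{R_+}\|_2^2
  \le\frac{\nu}{10}+14\gamma D\le(0.05+15\gamma)D.
\]
As $\Pi=\Lambda+U+\sum_bP_b$, we conclude from \eqref{eq:half} and \eqref{eq:low}
that $\sum_b\tr(P_bR)\ge(0.35-24\gamma)D$. On the other hand,
$\sum_b\tr(P_b\Delta)\le\sum_b2\lambda_b\rank P_b\le560\gamma D$. Subtracting
completes the proof.
\end{proof}

Since $\rho\ge0$, we have
$\tr(P_bY)\ge-\tr(P_b\sigma)\ge-(40\lambda_b/D)\rank P_b$. The conclusion of
Claim~\ref{cl:spikes} thus forces $D/4\le40\cdot280\gamma$, that is,
$D\le44800\gamma$. So Step~2 never outputs \Near{} in case \Far. This proves the
last assertion of Lemma~\ref{lem:main}.

To analyze Step 3, define $\Phi_\pm=\sum_b\tr\phi_{t_b}((Y_b)_\pm)$. Since
$\|Y_b\|\le1$, Lemma~\ref{lem:g} gives
\begin{equation}\label{eq:G}
  -2\Phi_-\le G\le2\Phi_+-\tfrac1{50}\Phi_-.
\end{equation}

\begin{claim}\label{cl:Phi}
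Suppose Step 3 is reached. In case \Near, $\Phi_-\le4\gamma D$. In case \Far,
$\Phi_+\le13\gamma D$ and $\Phi_-\ge1800\gamma D$.
\end{claim}
\begin{proof}
In case \Near, apply Claim~\ref{cl:sign} to the sum of the projectors onto the
ranges of the $(Y_b)_-$. This gives $\Phi_-\le\sum_b\tr(Y_b)_-\le4\gamma D$.

Now assume case \Far. Let $Q'_b\le Q_b$ be the spectral projector of $Y_b$ for
$(2\lambda_b,\infty)$. By~\eqref{eq:blocks} and Claim~\ref{cl:sign},
\[
  \sum_b\tr\bigl(Q'_b(Y-2\lambda_bI)\bigr)\le-\sum_b\tr(Q'_bR)\le4\gamma D.
\]
Since $\phi_{t_b}$ is increasing and $3$-Lipschitz,
$\phi_{t_b}(y)\le8\theta^2\lambda_b+3(y-2\lambda_b)_+$. Summing over eigenvalues
and using $\sum_b\lambda_b\rank Q_b\le D$, we get
$\Phi_+\le8\theta^2D+12\gamma D\le13\gamma D$.

Next, Claim~\ref{cl:spikes} gives
\[
  \sum_b\tr(-Y_b-M\lambda_bQ_b)_+
  \ge\sum_b\bigl(-\tr(P_bY)-M\lambda_b\rank P_b\bigr)\ge D/8.
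\]
So the eigenvalues $y\le-M\lambda_b$ of the matrices $Y_b$ have total absolute
value at least $D/8$. Each of them satisfies
$\phi_{t_b}(|y|)\ge\min\{\theta^2M^2,1\}|y|=14400\gamma|y|$. Hence
$\Phi_-\ge1800\gamma D$.
\end{proof}

By \eqref{eq:G} and Claim~\ref{cl:Phi}, $G\ge-8\gamma D$ in case \Near, and
$G\le-10\gamma D$ in case \Far. So Step~3 is correct. This completes the proofs of
Lemma~\ref{lem:main} and Theorem~\ref{thm:upper}. \qed

\begin{remark}
The dimension entered Lemma~\ref{lem:main} only through $\rank\Pi\le d$. As
$\Delta\le\tau$, we also have $\rank\Pi\le\rank\tau$. So for $\gamma\le10^{-6}$,
the $d$ in Theorem~\ref{thm:upper} can be replaced by the largest rank of a
hypothesis, with no assumption on~$\rho$.
\end{remark}

\section{The lower bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}, with $c=10^{-5}$. We build two random
states out of independent rank-one spikes, and transform one into the other a
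spike at a time.

\subsection{Matching moments cheaply}

We need two random spike heights, one nearly always $-w$ and the other nearly
always $w$, whose moments agree from the second onward. First moments need not
agree, because the spikes will be centered. All exceptional heights are
nonnegative, so they can be much larger than $1/d$ without destroying positivity.

\begin{lemma}\label{lem:moments}
Let $w>0$, $0<\alpha\le1$, and let $K\ge1$ be an integer. Put $s=K^2w/\alpha$.
There are random variables $\bs a,\bs b$ with values in $\{-w\}\cup[0,s]$ such
that:
\begin{enumerate}
\item[(i)] $\E\bs a^j=\E\bs b^j$ for $2\le j\le K+1$;
\item[(ii)] $|\E\bs a^j-\E\bs b^j|\le24\alpha^3s^j$ for all $j\ge3$;
\item[(iii)] $\E|\bs a+w|$ and $\E|\bs b-w|$ are at most $66\alpha^2w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_\ell=\ell^2w/\alpha$ for $1\le\ell\le K$, and let $L_1,\dots,L_K$ be the
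Lagrange basis polynomials for these nodes. Then
\[
  |L_\ell(0)|=\prod_{j\ne\ell}\frac{j^2}{|j^2-\ell^2|}
  =\frac{2(K!)^2}{(K-\ell)!\,(K+\ell)!}\le2,\qquad
  L_\ell(\pm w)=L_\ell(0)\prod_{j\ne\ell}\Bigl(1\mp\frac{\alpha}{j^2}\Bigr).
\]
The last product is within $e^{\alpha\pi^2/6}-1\le5\alpha$ of $1$. So the numbers
\[
  c_\ell=(w/x_\ell)^2\bigl(L_\ell(w)-L_\ell(-w)\bigr)
\]
satisfy $|c_\ell|\le20\alpha^3/\ell^4$. Interpolating the polynomial $x^{j-2}$
shows that $\sum_\ell c_\ell x_\ell^j=w^j-(-w)^j$ for $2\le j\le K+1$.

Let $A=1+\sum_\ell|c_\ell|$. With probability $1/A$, set $(\bs a,\bs b)=(-w,w)$.
With probability $|c_\ell|/A$, set $(\bs a,\bs b)=(x_\ell,0)$ if $c_\ell\ge0$, and
$(\bs a,\bs b)=(0,x_\ell)$ otherwise. For $j\ge1$,
\[
  \E\bs a^j-\E\bs b^j=\frac1A\Bigl((-w)^j-w^j+\sum_\ell c_\ell x_\ell^j\Bigr).
\]
This gives (i). It also gives (ii), since $w^j\le\alpha^3s^j$ and
$\sum_\ell|c_\ell|\le22\alpha^3$. Both expectations in (iii) are at most
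$\sum_\ell2|c_\ell|x_\ell\le40\alpha^2w\cdot\pi^2/6$.
\end{proof}

\subsection{Replacing one spike}

Let $d=2k$, and write $\CC^d=\CC^k\oplus\CC^k$. Let $I_1,I_2$ project onto the two
summands. A \emph{centered spike} in summand $e\in\{1,2\}$ is
$\bs Z=\bs P-I_e/k$, where $\bs P$ projects onto a Haar-random unit vector of that
summand. It satisfies $\tr\bs Z=0$, $\E\bs Z=0$, and $\|\bs Z\|_1\le2$.

\begin{lemma}\label{lem:step}
Let $\omega\ge I/(2d)$ be a state. Let $\bs a,\bs b$ be as in
Lemma~\ref{lem:moments}, and let $\bs Z$ be an independent centered spike. If
$n\le1/(16s^2)$, then
\[
  \bigl\|\E(\omega+\bs a\bs Z)^{\otimes n}
       -\E(\omega+\bs b\bs Z)^{\otimes n}\bigr\|_1\le24\alpha^3\,2^{-K}.
\]
\end{lemma}
\begin{proof}
Write $u_j=\E\bs a^j-\E\bs b^j$. The difference in question is
\begin{equation}\label{eq:expand}
  X=\sum_{J\subseteq[n]}u_{|J|}\,\E[\bs Z^{\otimes J}]\otimes
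    \omega^{\otimes([n]\setminus J)}.
\end{equation}
The terms with $|J|\le K+1$ vanish: for $|J|=1$ because $\E\bs Z=0$, and otherwise
because $u_{|J|}=0$.

For an operator $V$ on $j$ registers, define the Hilbert space norm
$\|V\|_\omega=\|(\omega^{-1/4})^{\otimes j}V(\omega^{-1/4})^{\otimes j}\|_2$.
H\"older's inequality and the assumption on $\omega$ give
\[
  \|V\|_1\le\|V\|_\omega\le(2d)^{j/2}\|V\|_2.
\]
In the associated inner product, $\langle\omega,\omega\rangle_\omega=1$ and
$\langle\omega,\bs Z\rangle_\omega=\tr\bs Z=0$. Hence the terms
of~\eqref{eq:expand} are orthogonal. Moreover, $\bs Z$ is the Hilbert--Schmidt
projection of $\bs P$ orthogonal to~$I_e$, so
$\|\E\bs Z^{\otimes j}\|_2\le\|\E\bs P^{\otimes j}\|_2$. Therefore
\begin{equation}\label{eq:chi}
  \|X\|_1^2\le\sum_{j\ge K+2}\binom nj u_j^2\,(2d)^j\,\|\E\bs P^{\otimes j}\|_2^2.
\end{equation}
By~\eqref{eq:haar} and Lemma~\ref{lem:moments}(ii), this is at most
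$(24\alpha^3)^2\sum_{j\ge K+2}(4ns^2)^j\le(24\alpha^3)^2\,4^{-K}$.
\end{proof}

\subsection{The hard instance (proof of Theorem~\ref{thm:lower})}

The bound $\Omega(1/\eps^2)$ already holds when $\rho$ equals one of two
hypotheses given by coins of bias $\frac12\pm\eps$. So we may assume that
$\kappa=\gamma^{5/2}d$ exceeds any fixed constant. By ignoring one dimension, we
may also assume $d=2k$. Set
\[
  h=\frac{4\eps}{\gamma},\qquad r=\Bigl\lfloor\frac{\gamma k}{16}\Bigr\rfloor,
  \qquad w=\frac hr,\qquad \alpha=\frac{\sqrt\gamma}{500},\qquad
  K=\lceil\log\kappa\rceil,
\]
and take $\bs a,\bs b,s$ from Lemma~\ref{lem:moments}. We have
$k/8\ge r\ge\gamma d/64\ge\kappa/200$. In particular $r$ is large and
$K=O(\log r)$. Using $\eps\le10^{-5}\gamma^2$ and $\gamma\le2$, we obtain
\begin{equation}\label{eq:params}
  h\le\frac1{128},\qquad w\le\frac{256\eps}{\gamma^2d}\le\frac1{112d},\qquad
  s\le\frac{K^2}{r}\le\frac14,\qquad s\lesssim\frac{K^2\eps}{\kappa}.
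\end{equation}
By the last of these, it suffices to rule out $n\le1/(16s^2)$.

The two hypotheses are
\[
  \sigma_1=\frac Id+\frac hk(I_1-I_2),\qquad
  \sigma_2=\frac Id-\frac hk(I_1-I_2).
\]
Let $\bs Z_1,\dots,\bs Z_{2r}$ be independent centered spikes, the first $r$ in
summand $1$ and the others in summand~$2$. Let $\bs S_e$ be the sum of the $r$
underlying projectors in summand~$e$. For heights $\bs z_i$ that are independent
of each other and of the spikes, define the trace-one matrix
\begin{equation}\label{eq:rho}
  \bs\rho=\frac Id+\sum_{i=1}^{2r}\bs z_i\bs Z_i.
\end{equation}
In \emph{World 1}, the first $r$ heights are distributed as $\bs a$ and the others
as $\bs b$. In \emph{World 2}, the roles of $\bs a$ and $\bs b$ are exchanged. The
algorithm receives copies of $\bs\rho$ if $\bs\rho\ge0$, and copies of $I/d$
otherwise.

\begin{claim}\label{cl:pos}
Suppose each $\bs z_i$ is distributed as $\bs a$, as $\bs b$, or is identically
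$0$. Then $\bs\rho\ge I/(2d)$ except with probability at most $1/(1000r)$.
\end{claim}
\begin{proof}
With $\bs m=\sum_i(\bs z_i)_+$, we have
$\bs\rho\ge I/d-w(\bs S_1+\bs S_2)-(\bs m/k)I$. By Lemma~\ref{lem:norm}
and~\eqref{eq:params}, $w\|\bs S_1+\bs S_2\|\le1/(4d)$ except with probability
$2e^{-k}$. Lemma~\ref{lem:moments}(iii) gives $\E(\bs z_i)_+\le2w$. Since
$e^x\le1+2x$ on $[0,1]$, it follows that $\E e^{\bs m/s}\le e^{8h/s}$. So
$\bs m\le\frac18$, which means $\bs m/k\le1/(4d)$, except with probability
$e^{-1/(16s)}\le e^{-r/(16K^2)}$. The two failure probabilities sum to at most
$1/(1000r)$ once $r$ is large.
\end{proof}

\begin{claim}\label{cl:unique}
In World $e$, with probability at least $0.98$, the matrix $\bs\rho$ is a state
for which $e$ is the only correct output.
\end{claim}
\begin{proof}
By symmetry take $e=1$. Replacing the first $r$ heights in~\eqref{eq:rho} by $-w$
and the others by $w$ yields the matrix $\bs\rho'=\sigma_1-w\bs S_1+w\bs S_2$.
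Clearly $\frac12\|\bs\rho'-\sigma_1\|_1=h$. Up to sign, the two diagonal blocks of
$\bs\rho'-\sigma_2$ are $(2h/k)I_f-w\bs S_f$ for $f=1,2$. Let $\bs T_f$ project
onto the range of $\bs S_f$, which has dimension at most~$r$. Taking the trace
against $I_f-2\bs T_f$ shows that each block has trace norm at least $3h-4hr/k$.
Thus $\frac12\|\bs\rho'-\sigma_2\|_1\ge3h-\gamma h/4$.

By Lemma~\ref{lem:moments}(iii), $\E\frac12\|\bs\rho-\bs\rho'\|_1\le132\alpha^2h$.
By Markov's inequality, $\frac12\|\bs\rho-\bs\rho'\|_1\le\gamma h/16$ with
probability at least $0.99$. Also, $\bs\rho$ is a state with probability at least
$0.99$, by Claim~\ref{cl:pos}. When both events occur,
\[
  (3-\gamma)\eta+\eps
  \le(3-\gamma)\Bigl(h+\frac{\gamma h}{16}\Bigr)+\frac{\gamma h}{4}
  \le3h-\frac{9\gamma h}{16}<3h-\frac{5\gamma h}{16}
  \le\dtr(\bs\rho,\sigma_2).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:close}
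If $n\le1/(16s^2)$, the average $n$-copy inputs in the two worlds are at trace
distance at most $0.01$.
\end{claim}
\begin{proof}
Pass from World 1 to World 2 in $2r$ steps, changing the distribution of one
height at each step. For step $i$, condition on all the other heights and spikes,
and let $\omega$ be the matrix~\eqref{eq:rho} with its $i$th term omitted. By
Claim~\ref{cl:pos}, $\omega\ge I/(2d)$ except with probability $1/(1000r)$. When
this holds, \eqref{eq:params} shows that $\omega+z\bs Z_i\ge0$ for every
$z\in\{-w\}\cup[0,s]$. So the input is never replaced by $I/d$, and
Lemma~\ref{lem:step} applies. The total trace distance is therefore at most
\[
  2r\Bigl(\frac1{1000r}+24\alpha^3\,2^{-K}\Bigr)
  \le0.002+\frac{\gamma d}{16}\cdot\frac{24\gamma^{3/2}}{500^3\,\kappa}
  \le0.01.\qedhere
\]
\end{proof}

By Claim~\ref{cl:unique}, an algorithm with $\delta=\frac13$ outputs $1$ with
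probability at least $0.65$ in World~1, and with probability at most $0.35$ in
World~2. By Claim~\ref{cl:close}, it must use
$n>1/(16s^2)\gtrsim\kappa^2/(K^4\eps^2)$ copies. \qed

\appendix

\section{The classical Selection problem}\label{app:classical}

Here we prove Theorem~\ref{thm:classical}, identifying distributions with diagonal
states.

\paragraph{Upper bound.}
For $\gamma>10^{-6}$, learn the distribution with $O(d/\eps^2)$ samples. Otherwise
follow Section~\ref{sec:upper}. All the projectors $\Pi,Q_b,\Lambda$ are now
diagonal. The pairwise tests can share samples, so $O(\log m)$ repetitions replace
Theorem~\ref{thm:shadow}. Only Step~3 needs a new implementation.

Write $p,q$ for $\rho,\sigma$. For a coordinate $x$ in the range of $Q_b$, put
$y_x=p_x-q_x$ and $t_x=t_b$. By~\eqref{eq:blocks} and $D>\eps/\gamma$,
\[
  t_x^2q_x+t_x\lesssim\frac{\gamma^3d}{D^2}+\frac{\gamma^{3/2}d}{D}\le N.
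\]
Draw $O(N\log d)$ samples, and call $x$ \emph{large} if its empirical frequency
differs from $q_x$ by at least $1/t_x$, and \emph{small} otherwise. With
probability $0.99$, every large $x$ has $|y_x|\ge\frac{3}{4t_x}$ and every small
$x$ has $|y_x|\le\frac{5}{4t_x}$. Indeed, for $p_x\le q_x+\frac{5}{4t_x}$,
Bernstein's inequality bounds the probability of a deviation of $\frac1{4t_x}$ by
$1/(100d)$. Larger values of $p_x$ only make it more likely that the frequency
exceeds $q_x+1/t_x$. On this event, each term of
\[
  G'=\sum_{x\text{ large}}y_x+\sum_{x\text{ small}}t_x^2y_x^3
\]
has the sign of $y_x$ and absolute value between $\phi_{t_x}(|y_x|)$ and
$2\phi_{t_x}(|y_x|)$. So $G'$ satisfies~\eqref{eq:G} and can be used in place
of~$G$.

To estimate $G'$, draw a $\mathrm{Poisson}(n)$ number of fresh samples, with $n$ a
large constant times~$N$. The counts of the coordinates are independent. For a
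polynomial $f$, the unbiased estimator of $f(p_x)$ from the count of $x$ has
variance $\sum_{j\ge1}f^{(j)}(p_x)^2p_x^j/(j!\,n^j)$, by orthogonality of the
Charlier polynomials. For large $x$ this is $p_x/n$. For small $x$ we have
$|f^{(j)}(p_x)|\lesssim t_x^{j-1}$ for $j=1,2,3$, and $t_x^2p_x\lesssim n$, so it
is $O(p_x/n)$. The total variance is $O(1/n)$, which gives accuracy
$\eps/2\le\gamma D/2$ with probability $0.99$. Aborting if more than $100n$
samples are requested adds at most $0.01$ to the failure probability.

\paragraph{Lower bound.}
If $\kappa=\gamma^{5/2}d=O(1)$, then $N=O(1/\eps^2)$ and the coin example
suffices. Otherwise follow Section~\ref{sec:lower}, but let each $\bs P$ project
onto a uniformly random standard basis vector of its summand. There are two
changes.

First, a given diagonal entry of $\bs S_1+\bs S_2$ is at least $j$ with
probability at most $(r/k)^j\le8^{-j}$. So
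$\|\bs S_1+\bs S_2\|\le\lceil\log d\rceil$ except with probability $d^{-2}$. The
assumption $\eps\le c\gamma^2/\log d$ gives $w\lceil\log d\rceil\le1/(4d)$, so
Claim~\ref{cl:pos} still holds.

Second, the conclusion of Lemma~\ref{lem:step} now holds if either
$n\le1/(8ds^2)$ or $n\le1/(4s)$. In the former case, use
$\|\E\bs P^{\otimes j}\|_2\le1$ in~\eqref{eq:chi}. In the latter, apply the
triangle inequality to~\eqref{eq:expand} to get
$\|X\|_1\le24\alpha^3\sum_{j\ge K+2}(2ns)^j$.

The rest of the proof is unchanged, and gives
\[
  n\gtrsim\frac1{ds^2}+\frac1s
  \gtrsim\frac{\gamma^5d}{K^4\eps^2}+\frac{\gamma^{5/2}d}{K^2\eps}.
\]
Since $K=O(\log d)$, this and the coin example give $n=\Omega(N/\log^4d)$. \qed

\end{document}
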